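# ON THE LENGTH OF THE POTENTIAL REDUCTION TRAJECTORIES AND THE NUMBER OF PROJECTIONS NEEDED TO FOLLOW THEM

Claude

*Autonomous unpublished manuscript*

Consider a strictly feasible conic program $\min\{c^Tx;\ Ax=b,\ x\in K\}$ with attained optimal value $0$, and a $\nu$-normal barrier $F$ for $K$. For linear programming, steepest descent on $q\ln c^Tx+F(x)$ in the metric of $F$ is Gonzaga's algorithm or, in projective form, Karmarkar's. Their iteration bounds are linear in $\nu$. We show that, for $q=2\nu$ and in the projective form, the continuous trajectories reach relative accuracy $\epsilon$ within length $O(\sqrt\nu\,\Lambda)$, where $\Lambda=\ln(2\chi/\epsilon)$ and $\chi$ measures the starting point. A discrete algorithm can do as well. For any $p\in(0,1)$, we add a correction to the usual step with probability $p$. The resulting algorithm uses one factorization and on average $1/(1-p)$ projections per iteration, always decreases the potential, computes each step from the current point alone, and needs $O(\sqrt\nu\,\Lambda/p)$ iterations in expectation. For linear programming and fixed $p$ this is $O(\sqrt nL)$. Without randomness, $O(\log\nu)$ projections per iteration suffice, and $O(\log\log\nu)$ suffice for hyperbolic barriers. The corrections cannot be omitted: for each large integer $\nu$ there is a second-order cone program on which uncorrected steps need $\Omega(\nu\ln(1/\epsilon))$ iterations, whatever the step sizes.

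*Key words.* Interior point algorithms, Karmarkar's algorithm, potential reduction, continuous trajectories, iteration complexity.

## 1. Introduction

Karmarkar's algorithm [10] solves a linear program with $n$ variables and input size $L$ in $O(nL)$ iterations, each of which lowers a potential function by a constant. Gonzaga [7] obtained the same bound without projective transformations. For a problem $\min\{c^Tx;\ Ax=b,\ x\ge0\}$ with optimal value $0$, his potential reduction (PR) algorithm moves along

$$\Phi_q(x)=-XP_{AX}\Big[Xc-\frac{c^Tx}{q}\mathbf 1\Big],$$

where $X=\operatorname{diag}(x)$ and $P_{AX}$ is the orthogonal projection onto the null space of $AX$. Bayer and Lagarias [3] studied the continuous trajectories of Karmarkar's algorithm. Monteiro [15] integrated the field $\Phi_q$ and determined the limit of each trajectory and its direction of approach, and Tütüncü [25] treated primal-dual analogues. One reason for studying trajectories was the hope that following them more faithfully would give faster algorithms. This hope led to the power series variants of Karmarkar, Lagarias, Slutsman and Wang [11].

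To our knowledge, $O(nL)$ has nevertheless remained the best bound for methods guided only by the primal potential with the true optimal value. Anstreicher [2] and McDiarmid [13] showed that a single step of Karmarkar's algorithm may lower the potential by only a constant. Powell [22] gave linear programs on which the number of iterations is proportional to $n$. The methods that attain $O(\sqrt nL)$, such as those of Renegar [23], Ye [26], Freund [5], Gonzaga [8], and Goldfarb and Shaw [6], steer the iterates with further information: a target on the central path, a dual solution, or a lower bound that is revised during the run. They also require a suitably centered start. The higher-order method of Monteiro, Adler and Resende [16] is primal-dual.

We show that the missing factor $\sqrt n$ is lost in the discretization, and that a small change recovers it. For linear programming the change is the following. Fix $p\in(0,1)$. Let $g$ be the positive multiple of $X^{-1}\Phi_q(x)$ with norm $p/16$, and set $u=g$. Toss a coin that shows heads with probability $p$, and for as long as it shows heads replace $u$ by

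$$g+\frac1p\,P_{AX}\Big[\frac{u^2}{\mathbf 1+u}\Big],$$

with operations taken componentwise. Then move to $X(\mathbf 1+u)$. For small $p$, most iterations are ordinary PR steps. Yet for fixed $p$ the expected number of iterations is $O(\sqrt nL)$. This holds in Karmarkar's form. It also holds for $q=2n$ on a bounded feasible set, from any interior point of size $O(L)$.

We work with an arbitrary $\nu$-normal barrier and assume throughout that the optimal value is $0$. Let $\Lambda=\ln(2\chi/\epsilon)$, where $\epsilon$ is the relative accuracy and $\chi$ is defined in §2.2. For $q=2\nu$, and in the projective form, we prove the following upper bounds.

- The trajectories reach accuracy $\epsilon$ within length $O(\sqrt\nu\,\Lambda)$ (Theorem 3.1).
- The randomized algorithm needs $O(\sqrt\nu\,\Lambda/p)$ iterations in expectation (Theorem 4.1).
- A deterministic algorithm with $r$ projections per iteration needs $O(\nu^{1/2+1/(2r)}\Lambda)$ iterations. For hyperbolic barriers, which include those of linear, second-order cone and semidefinite programming, $r$ in this exponent can be replaced by $2^r-1$ (Theorem 5.1).

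We also exhibit a second-order cone program on which every choice of step sizes along the uncorrected direction needs $\Omega(\nu\ln(1/\epsilon))$ iterations (Theorem 6.1). Thus, for conic programs, the worst case drops from order $\nu$ to order $\sqrt\nu$ as soon as a fixed positive fraction of the steps is corrected. The order $\sqrt\nu$ is the usual one for path following, and we do not improve on it.

Our starting point is Proposition 3.4 of [15]. It says that along a PR trajectory, modulo the range of $A^T$, the vector $x^{-1}$ is a combination of $c$ and its own initial value. A straight step violates this relation by a second-order term, and these errors accumulate. Our step satisfies a discrete form of the relation exactly in expectation. This is enough because we measure progress by $q\ln c^Tx+\sum_jx_j^*/x_j$, with $x^*$ optimal, and the last term is linear in $x^{-1}$.

Several ingredients come from earlier work. Pairing the barrier gradient with an optimal solution is the usual device for mirror descent and Hessian gradient flows [1]. Lengths of central paths were studied by Nesterov and Nemirovski [20]. Removing bias by random truncation goes back to von Neumann and Ulam (see [4], and [24] for a modern form). Reusing a factorization for a corrector is standard [14]. The lower bound exploits the drift of straight steps toward a curved boundary, as do the examples of Powell [22] and Muramatsu [17].

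Section 2 describes the problem and collects preliminary facts. Section 3 treats the trajectories, §4 the randomized algorithm, and §5 the deterministic ones. Section 6 proves the lower bound. The Appendix (§7) proves a lemma on hyperbolic barriers.

## 2. Problem description and preliminary results

### 2.1. Some facts about normal barriers

Let $K\subseteq\mathbf R^n$ be a closed convex pointed cone with nonempty interior. Let $F$ be a $\nu$-normal barrier for $K$, that is, a self-concordant barrier with $F(tx)=F(x)-\nu\ln t$ for $t>0$. Then $\nu\ge1$. For $x\in\operatorname{int}K$ write

$$s(x)=-\nabla F(x),\qquad H(x)=\nabla^2F(x),\qquad \langle u,v\rangle_x=u^TH(x)v.$$

Let $\|\cdot\|_x$ be the associated norm and $\|\cdot\|_x^*$ its dual. The error in linearizing $s$ is

$$R_x(h)=s(x+h)-s(x)+H(x)h.$$

For $F(x)=-\sum_j\ln x_j$ we have $\nu=n$, $s(x)=x^{-1}$ and $R_x(h)=h^2x^{-2}(x+h)^{-1}$.

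**PROPOSITION 2.1.** *Let $x\in\operatorname{int}K$.*

(a) *$H(x)x=s(x)$ and $s(x)^Tx=\|x\|_x^2=\nu$.*

(b) *$\|v\|_x\le s(x)^Tv$ for all $v\in K$.*

(c) *If $\|h\|_x\le1$ then $x+h\in K$. If $\rho=\|h\|_x<1$ then $x+h\in\operatorname{int}K$ and*

$$(1-\rho)^2H(x)\preceq H(x+h)\preceq(1-\rho)^{-2}H(x),\qquad F(x+h)\le F(x)-s(x)^Th+\frac{\rho^2}{2(1-\rho)},$$

$$\|R_x(h)\|_x^*\le\frac{\rho^2}{1-\rho},\qquad (s(x)-s(x+h))^Th\le\frac{\rho^2}{1-\rho}.$$

(d) *$F(x)-F(y)\le\nu\ln(s(x)^Ty/\nu)$ for all $y\in\operatorname{int}K$.*

Statements (a)–(c) are standard; see [18, Chapter 4], [19], and the summary in [21, §1]. Statement (d) is the convexity inequality $F(ty)\ge F(x)-s(x)^T(ty-x)$ at $t=\nu/s(x)^Ty$.

### 2.2. Problem description

We consider

$$\text{(P)}\qquad\min_x\{c^Tx;\ Ax=b,\ x\in K\}.$$

Let $S_F$ be its feasible set, and put $S_I=S_F\cap\operatorname{int}K$.

**ASSUMPTION 2.1.** (a) *A point $x^0\in S_I$ is given.*

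(b) *$c^Tx>0$ on $S_I$, and $c^Tx^*=0$ for some $x^*\in S_F$.*

We fix such an $x^*$, which is used only in the analysis, and set

$$\Pi_q(x)=q\ln c^Tx+F(x),\qquad U(x)=s(x)^Tx^*,\qquad e=s(x^0).$$

By Proposition 2.1(b), $U\ge0$ and $e^Tv\ge0$ for $v\in K$.

**ASSUMPTION 2.2.** *One of the following holds.*

(a) *(Affine case.) $q\ge\nu+\sqrt\nu$, and*

$$\chi\equiv\sup\{e^Tx/\nu;\ x\in S_I,\ \Pi_q(x)\le\Pi_q(x^0)\}<\infty.$$

*We then put $\Gamma=q-\nu$ and $\operatorname{gap}(x)=c^Tx/c^Tx^0$.*

(b) *(Projective case.) $b=0$, $q=\nu$ and $x^*\ne0$. We then put $\Gamma=\chi=\nu$ and*

$$\operatorname{gap}(x)=\frac{c^Tx/e^Tx}{c^Tx^0/e^Tx^0}.$$

In both cases $\chi\ge1$. In the affine case, $\chi$ is finite whenever $S_F$ is bounded, and Lemma 2.2 shows that $\chi=1$ when $x^0$ is on the central path. For a linear program with $x^0=\mathbf 1$, the projective case is Karmarkar's canonical form.

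Given $\epsilon\in(0,1/2]$, we seek $x\in S_I$ with $\operatorname{gap}(x)\le\epsilon$. Put

$$\Lambda=\ln(2\chi/\epsilon)>1.$$

For a rational linear program one takes $\epsilon=2^{-O(L)}$. Then $\Lambda=O(L)$ in Karmarkar's form, and also in the affine case if $S_F$ is bounded and $x^0$ has size $O(L)$.

For $x\in S_I$ and $g\in\mathbf R^n$, let $P_xg$ be the unique vector of $\ker A$ such that

$$\langle P_xg,v\rangle_x=g^Tv\quad\text{for all }v\in\ker A.\tag{2.1}$$

Then $\|P_xg\|_x\le\|g\|_x^*$. We call one application of $P_x$ a *projection*. All projections at the same $x$ share one matrix factorization. The PR direction and its norm are

$$d(x)=-P_x\nabla\Pi_q(x)=P_x\Big[s(x)-\frac{q}{c^Tx}\,c\Big],\qquad\lambda(x)=\|d(x)\|_x.$$

For linear programming, $d(x)=q\,\Phi_q(x)/c^Tx$. In the projective case, $d(tx)=t\,d(x)$, and a step along $d$ followed by rescaling is a step of Karmarkar's algorithm. We often omit the argument $x$ from $s$, $d$, $\lambda$ and $U$. By (2.1),

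$$q\,\frac{c^Th}{c^Tx}=s^Th-\langle d,h\rangle_x\quad\text{for all }h\in\ker A.\tag{2.2}$$

### 2.3. Preliminary results

**LEMMA 2.1.** *Let $x\in S_I$.*

(a) *In the affine case, $\langle d,x^*-x\rangle_x=U+\Gamma$. In the projective case, $\langle d,x^*\rangle_x=U>0$ and $\langle d,x\rangle_x=0$.*

(b) *If $Ah=0$ and $\|h\|_x\le1/12$, then $x+h\in S_I$ and $\operatorname{gap}(x+h)\ge\operatorname{gap}(x)/2$.*

(c) *$1\le\lambda\le2q$.*

**PROOF.** Statement (a) follows from (2.2) and Proposition 2.1(a), (b).

Let $0\ne h\in\ker A$ and $\rho=\|h\|_x$. Since $x\pm h/\rho\in S_F$, we have $|c^Th|\le\rho\,c^Tx$ and $|e^Th|\le\rho\,e^Tx$. For $\rho\le1/12$ the gap is therefore multiplied by at least $11/13$, which gives (b).

The same inequality gives $\|P_xc\|_x\le c^Tx$, so $\lambda\le q+\sqrt\nu\le2q$. Finally, $\|x^*\|_x\le U$ and $\|x^*-x\|_x\le U+\sqrt\nu\le U+\Gamma$. Hence (a) and the Cauchy–Schwarz inequality give $\lambda\ge1$. □

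The analysis takes place in the set

$$\Omega=\{x\in S_I;\ \Pi_q(x)\le\Pi_q(x^0),\ \operatorname{gap}(x)\ge\epsilon/2\}.$$

**LEMMA 2.2.** *In the affine case:*

(a) *every $x\in\Omega$ satisfies $q\ln\operatorname{gap}(x)\le\nu\ln\chi$ and $\Pi_q(x^0)-\Pi_q(x)\le q\Lambda$;*

(b) *$U(x^0)\le\nu\chi$;*

(c) *if $x^0$ is central, that is, $e-ac\in\operatorname{range}(A^T)$ for some $a\ge0$, then $\chi=1$.*

**PROOF.** If $\Pi_q(x)\le\Pi_q(x^0)$, Proposition 2.1(d) gives

$$0\le\Pi_q(x^0)-\Pi_q(x)\le-q\ln\operatorname{gap}(x)+\nu\ln(e^Tx/\nu).\tag{2.3}$$

This implies (a).

For $t\in(0,1]$ let $x_t=tx^0+(1-t)x^*$. By Proposition 2.1(b), $F$ does not increase along directions in $K$, so $F(x_t)\le F(x^0)-\nu\ln t$. Thus $\Pi_q(x_t)\le\Pi_q(x^0)+\Gamma\ln t$, and so $e^Tx_t\le\nu\chi$. Letting $t\to0$ gives (b).

If $x^0$ is central, then $a\,c^Tx^0=\nu-U(x^0)\le\nu$. Hence, on $S_I$,

$$e^Tx=\nu+a\,c^T(x-x^0)\le\nu\max\{1,\operatorname{gap}(x)\}.$$

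Since $q>\nu$, relation (2.3) forces $\operatorname{gap}(x)\le1$ whenever $\Pi_q(x)\le\Pi_q(x^0)$. Therefore $\chi=1$. □

## 3. The length of the PR trajectories

We study the Cauchy problem

$$\dot x=d(x),\qquad x(0)=x^0.\tag{3.1}$$

Since $\frac{d}{dt}s(x)=-H(x)\dot x$, its solution satisfies

$$\frac{d}{dt}s(x)\equiv-s(x)+\frac{q}{c^Tx}\,c\pmod{\operatorname{range}(A^T)}.\tag{3.2}$$

Up to a change of time, this is the relation integrated in [15, Proposition 3.4].

**THEOREM 3.1.** *The solution of (3.1) exists for all $t\ge0$, and there is a first time $T$ at which $\operatorname{gap}(x(T))=\epsilon$. Moreover,*

$$\int_0^T\|\dot x(t)\|_{x(t)}\,dt\le\frac{4q\Lambda}{\sqrt\Gamma}.$$

The proof uses a merit function $Z$, which will also serve for the discrete algorithms. In the projective case, let

$$Z(x)=\nu\ln\frac{2\nu\,c^Tx\;U(x)}{\epsilon\,c^Tx^0\,U(x^0)}.$$

In the affine case, let

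$$W(x)=U(x)+q\ln\frac{2\operatorname{gap}(x)}{\epsilon},\qquad Z(x)=\psi(W(x))+\Pi_q(x)-\Pi_q(x^0)+q\Lambda,$$

where

$$\psi(w)=\begin{cases}w,&w\le2q\Lambda,\\ 2q\Lambda+q\ln\dfrac{w}{2q\Lambda},&w>2q\Lambda.\end{cases}$$

The function $\psi$ is increasing and concave, and $\psi'$ denotes its left derivative. Its role is to make the dependence on a badly centered start logarithmic.

**LEMMA 3.1.** *We have $Z\ge0$ on $\Omega$ and $Z(x^0)\le4q\Lambda$. In the affine case, also*

$$\psi'(W(x))\,(U(x)+\Gamma)\ge\Gamma/2\quad\text{for all }x\in\Omega.\tag{3.3}$$

**PROOF.** Consider first the projective case. Since $\|x^*\|_x\le U(x)$, we have $U(x)x-x^*\in K$. Hence $U(x^0)=e^Tx^*\le U(x)\,e^Tx$. It follows that $Z(x)\ge\nu\ln(2\operatorname{gap}(x)/\epsilon)\ge0$ on $\Omega$. Also $Z(x^0)=q\Lambda$.

In the affine case, Lemma 2.2(a) shows that $0\le W\le U+q\Lambda$ and $Z\ge0$ on $\Omega$. By Lemma 2.2(b), $W(x^0)\le\nu\chi+q\Lambda\le2q\Lambda\chi$. Therefore $\psi(W(x^0))\le3q\Lambda$ and $Z(x^0)\le4q\Lambda$.

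If $W\le2q\Lambda$, then $\psi'(W)=1$ and (3.3) is clear. Otherwise $U\ge W/2$, and $\psi'(W)U\ge q/2\ge\Gamma/2$. □

**PROOF OF THEOREM 3.1.** The field $d$ is $C^1$ and $\lambda\le2q$. By Proposition 2.1(c), a solution starting at any $x\in S_I$ stays in $\{y;\ \|y-x\|_x\le1/2\}$ for a time of at least $1/(8q)$. Thus the solution exists for all $t\ge0$.

By (2.2), along the solution,

$$\frac{d}{dt}\Pi_q=-\lambda^2,\qquad\frac{d}{dt}\,q\ln c^Tx=\langle d,x\rangle_x-\lambda^2,\qquad\frac{d}{dt}U=-\langle d,x^*\rangle_x.$$

In the projective case, Lemma 2.1(a) now gives $\dot Z=-(\lambda^2+\nu)$. In the affine case it gives

$$\dot W=-(\lambda^2+U+\Gamma).\tag{3.4}$$

In particular, $W$ crosses the corner of $\psi$ at most once. As long as $\operatorname{gap}(x)\ge\epsilon$, the solution lies in $\Omega$. Using (3.3) in the affine case, we obtain in both cases

$$\dot Z\le-\tfrac12(\lambda^2+\Gamma)\le-\lambda\sqrt\Gamma.$$

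By Lemma 3.1, $T$ is finite and $\int_0^T\lambda\,dt\le4q\Lambda/\sqrt\Gamma$. □

For $q=2\nu$, and in the projective case, the length is at most $8\sqrt\nu\,\Lambda$. The order of this bound is sharp already for the orthant with no equations and $c=x^0=\mathbf 1$. There, every curve from $x^0$ to a point $x$ with $\operatorname{gap}(x)\le\epsilon$ has length at least $\|\ln x\|_2\ge\sqrt n\ln(1/\epsilon)$.

## 4. A randomly corrected PR algorithm

Here we show that the bound of Theorem 3.1 is attained, up to a factor $O(1/p)$, by the following algorithm.

**Procedure** Corrected PR algorithm $(x^0,\epsilon,p)$

*Input:* a point $x^0\in S_I$, a tolerance $\epsilon\in(0,1/2]$ and a probability $p\in(0,1)$.

*Output:* a point $x\in S_I$ with $\operatorname{gap}(x)\le\epsilon$.

1. Set $x:=x^0$.
2. If $\operatorname{gap}(x)\le\epsilon$, stop.
3. Set $\alpha:=p/(16\lambda(x))$ and $h:=\alpha\,d(x)$.
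4. Toss an independent coin that shows heads with probability $p$. If it shows heads, set $h:=\alpha\,d(x)+p^{-1}P_xR_x(h)$ and repeat step 4.
5. Set $x:=x+h$ and go to step 2.

Let $\tau$ denote the number of iterations, that is, of executions of step 5.

**THEOREM 4.1.** *Under Assumptions 2.1 and 2.2:*

(a) *all iterates lie in $S_I$, and every iteration decreases $\Pi_q$ by at least $p/32$;*

(b) *each iteration uses one factorization and, in expectation, $1/(1-p)$ projections;*

(c) *the expected number of iterations satisfies*

$$\mathbf E\,\tau\le\frac{96\,q\Lambda}{p\sqrt\Gamma}.$$

We first isolate the property of a step that the analysis needs. The definition leaves some slack for use in §5.

**DEFINITION 4.1.** Let $x\in S_I$ and $\alpha>0$. A possibly random vector $h\in\ker A$ is an *admissible step of duration $\alpha$ at $x$* if, with probability one,

$$\alpha\lambda\le\tfrac1{16},\qquad\|h-\alpha d\|_x\le\tfrac13\alpha\lambda,\tag{4.1}$$

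and if, for every $v\in S_F$,

$$\mathbf E\big[s(x+h)^Tv+s^Th\big]\le s^Tv-\alpha\langle d,v-x\rangle_x+\frac\alpha4\big(s^Tv+\sqrt\nu\big)+5\alpha^2\lambda^2.\tag{4.2}$$

Write $\rho=\|h\|_x$. Since $\lambda\ge1$, condition (4.1) implies

$$\alpha\le\tfrac1{16},\qquad\rho\le\tfrac43\alpha\lambda\le\tfrac1{12},\qquad\frac{\rho^2}{1-\rho}\le2\alpha^2\lambda^2,\qquad\langle d,h\rangle_x\ge\tfrac23\alpha\lambda^2.\tag{4.3}$$

**PROPOSITION 4.1.** *Suppose that, conditionally on the past, each $x^{k+1}-x^k$ is an admissible step at $x^k$ whose duration $\alpha_k$ is determined by $x^k$. Let $\lambda_k=\lambda(x^k)$, and let $\tau$ be the first index with $\operatorname{gap}(x^\tau)\le\epsilon$. Then step $k<\tau$ decreases $\Pi_q$ by at least $\alpha_k\lambda_k^2/2$, and*

$$\mathbf E\sum_{k<\tau}\alpha_k(\lambda_k^2+\Gamma)\le12\,q\Lambda.$$

**PROOF.** Let $x\in\Omega$ have $\operatorname{gap}(x)>\epsilon$, and let $h$ be admissible at $x$. Concavity of the logarithm, (2.2) and (4.3) give

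$$q\ln c^T(x+h)\le q\ln c^Tx+s^Th-\tfrac23\alpha\lambda^2.\tag{4.4}$$

Adding the bound on $F(x+h)$ from Proposition 2.1(c), we get

$$\Pi_q(x+h)\le\Pi_q(x)-\tfrac23\alpha\lambda^2+\alpha^2\lambda^2\le\Pi_q(x)-\tfrac12\alpha\lambda^2.\tag{4.5}$$

Together with Lemma 2.1(b), this shows that $x+h\in\Omega$. We claim that

$$\mathbf E\,Z(x+h)\le Z(x)-\tfrac13\alpha(\lambda^2+\Gamma).\tag{4.6}$$

Note that $5\alpha^2\lambda^2\le\frac13\alpha\lambda^2$.

*Affine case.* Take $v=x^*$ in (4.2) and add the expectation of (4.4). The terms $s^Th$ cancel. By Lemma 2.1(a) and $\sqrt\nu\le\Gamma$,

$$\mathbf E\,W(x+h)\le W(x)-\tfrac34\alpha(U+\Gamma)-\tfrac13\alpha\lambda^2.$$

Concavity of $\psi$ and (3.3) then give $\mathbf E\,\psi(W(x+h))\le\psi(W(x))-\frac38\alpha\Gamma$. Adding (4.5) proves (4.6).

*Projective case.* Take $v=tx^*$ in (4.2), divide by $t$, and let $t\to\infty$. By Lemma 2.1(a),

$$\mathbf E\,U(x+h)\le(1-\tfrac34\alpha)U.$$

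By Jensen's inequality, the expectation of $\nu\ln U$ decreases by at least $\frac34\alpha\nu$. Next take $v=0$ in (4.2), which gives

$$\mathbf E\,s^Th\le\tfrac14\alpha\sqrt\nu+\tfrac13\alpha\lambda^2.$$

By (4.4), the expectation of $\nu\ln c^Tx$ changes by at most $\frac14\alpha\nu-\frac13\alpha\lambda^2$. The two estimates together prove (4.6).

Finally, sum (4.6) over $k<\min\{\tau,j\}$ and take expectations. Lemma 3.1 bounds the resulting expected sum by $12q\Lambda$. Let $j\to\infty$. □

**LEMMA 4.1.** *If $h\in\ker A$ satisfies (4.1) and*

$$\big\|\,\mathbf E[h-P_xR_x(h)]-\alpha d\,\big\|_x\le\alpha/4,$$

*then $h$ is admissible.*

**PROOF.** Write $s^+=s(x+h)$ and let $v\in S_F$. Since $v-x\in\ker A$ and $s^+-s=R_x(h)-H(x)h$,

$$(s^+-s)^T(v-x)=-\langle h-P_xR_x(h),\,v-x\rangle_x.$$

Since $(s^+)^T(x+h)=s^Tx=\nu$, we also have $(s^+-s)^Tx=-(s^+)^Th$. Adding these identities gives

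$$(s^+)^Tv+s^Th=s^Tv-\langle h-P_xR_x(h),\,v-x\rangle_x+(s-s^+)^Th.$$

The last term is at most $2\alpha^2\lambda^2$, by Proposition 2.1(c) and (4.3). Take expectations and use $\|v-x\|_x\le s^Tv+\sqrt\nu$. □

**PROOF OF THEOREM 4.1.** Fix $x$, and let $\delta=\alpha\lambda=p/16$. Define

$$h_0=\alpha d,\qquad h_{j+1}=\alpha d+p^{-1}P_xR_x(h_j).$$

The step taken is $h_J$, where $\Pr(J=j)=(1-p)p^j$. It uses $1+J$ projections, which proves (b).

If $h_j$ satisfies (4.1), then Proposition 2.1(c) and (4.3) give

$$\|h_{j+1}-\alpha d\|_x\le2\delta^2/p=\delta/8.$$

So every $h_j$ is well defined and satisfies (4.1). Moreover,

$$\mathbf E\,h_J=\alpha d+\sum_{j\ge0}(1-p)p^{j+1}\,p^{-1}P_xR_x(h_j)=\alpha d+\mathbf E\,P_xR_x(h_J).\tag{4.7}$$

By Lemma 4.1, $h_J$ is admissible. Proposition 4.1 now gives (a), because $\alpha\lambda^2/2\ge p/32$. It gives (c) because

$$\alpha(\lambda^2+\Gamma)\ge2\alpha\lambda\sqrt\Gamma=p\sqrt\Gamma/8.\qquad\square$$

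Identity (4.7) is equivalent to

$$\mathbf E\,s(x+h)\equiv(1-\alpha)\,s(x)+\alpha\frac{q}{c^Tx}\,c\pmod{\operatorname{range}(A^T)},$$

which is the discrete form of (3.2). The proof never needs the iterates to remain near a trajectory or near the central path.

For $q=2\nu$, and in the projective case, Theorem 4.1 gives $\mathbf E\,\tau\le192\sqrt\nu\,\Lambda/p$. For Gonzaga's value $q=\nu+\sqrt\nu$ it gives $O(\nu^{3/4}\Lambda/p)$.

## 5. Deterministic corrections

We now allow exactly $r\ge1$ projections per iteration. We describe two steps, each with an associated integer $\kappa$. In both, the duration $\alpha$ is defined by

$$\delta\equiv\alpha\lambda=\tfrac1{16}\,\lambda^{-1/\kappa}.\tag{5.1}$$

*Step A* applies to every normal barrier and has $\kappa=r$. It is

$$h=h_{r-1},\qquad\text{where}\quad h_{-1}=0,\quad h_{j+1}=\alpha d+P_xR_x(h_j).$$

*Step B* applies when $F$ is *hyperbolic*. This means that $F=-\ln\pi$, where $\pi$ is a hyperbolic polynomial of degree $\nu$ with hyperbolicity cone $\operatorname{int}K$; see [9]. The step has $\kappa=2^r-1$. Let $Q(h)$ be the vector $-\frac12\nabla^3F(x)[h,h]$, which equals $h^2x^{-3}$ for linear programming. The step is

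$$h=g_0+\dots+g_{r-1},\qquad\text{where}\quad g_0=\alpha d,\quad g_{i+1}=2^{i+2}P_xQ(g_i).$$

**THEOREM 5.1.** *Under Assumptions 2.1 and 2.2, the algorithm that repeats Step A, or Step B when $F$ is hyperbolic, decreases $\Pi_q$ at every iteration. It reaches $\operatorname{gap}(x)\le\epsilon$ within*

$$192\,q\Lambda\,\Gamma^{-1/2+1/(2\kappa)}$$

*iterations.*

Step A makes the error in (3.2) small. Step B overcompensates for it instead, which suffices because (4.2) is one-sided. The sign information comes from the following lemma, proved in the Appendix.

**LEMMA 5.1.** *Let $F$ be hyperbolic, $x\in\operatorname{int}K$ and $v\in K$. Then:*

(a) *$\|Q(h)\|_x^*\le\|h\|_x^2$ and $Q(h)^Tx=\|h\|_x^2$;*

(b) *$0\le Q(h)^Tv\le\|h\|_x^2\,s^Tv$;*

(c) *$R_x(h)^Tv\le2\,Q(h)^Tv$ if $\|h\|_x\le1/2$.*

**PROOF OF THEOREM 5.1.** We first show that both steps are admissible.

*Step A.* As in the proof of Theorem 4.1, every $h_j$ with $j\ge0$ satisfies (4.1), since $2\delta^2\le\delta/3$. The derivative of $R_x$ at $h$ is $H(x)-H(x+h)$. By Proposition 2.1(c), the map $P_xR_x$ therefore has Lipschitz constant at most $(1-4\delta/3)^{-2}-1\le4\delta$ on the ball $\|h\|_x\le4\delta/3$. Hence

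$$\|h_{r-1}-P_xR_x(h_{r-1})-\alpha d\|_x=\|h_{r-1}-h_r\|_x\le(4\delta)^r\delta=4^{-r}\alpha,$$

and Lemma 4.1 applies.

*Step B.* Put $\omega_i=2^{i+2}\|g_i\|_x^2$. By Lemma 5.1(a), $\|g_{i+1}\|_x\le\omega_i$. Induction gives

$$\|g_i\|_x\le2^{-i-3}(8\delta)^{2^i},\qquad\omega_i\le2^{-i-4}(8\delta)^{2^{i+1}}.$$

Since $8\delta\le1/2$, we have $\omega_i\le4\delta^2\,8^{-i}$. Thus

$$\sum_i\omega_i\le5\delta^2\le\delta/3,$$

which proves (4.1). Also, by (5.1),

$$\omega_{r-1}\le\tfrac1{16}(8\delta)^{\kappa+1}=\tfrac12\,\delta\,2^{-\kappa}\lambda^{-1}\le\alpha/4.$$

Let $v\in S_F$. By Lemma 5.1(b), the quadratic form $h\mapsto Q(h)^Tv$ is positive semidefinite. Since $\sum_i2^{-i-1}\le1$, the Cauchy–Schwarz inequality and Lemma 5.1(c) give

$$R_x(h)^Tv\le2\,Q(h)^Tv\le\sum_{i=0}^{r-1}2^{i+2}Q(g_i)^Tv.$$

On the other hand, (2.1) and Lemma 5.1(a) give

$$\langle h,v-x\rangle_x=\alpha\langle d,v-x\rangle_x+\sum_{i=0}^{r-2}\big(2^{i+2}Q(g_i)^Tv-\omega_i\big).$$

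Combining these relations and applying Lemma 5.1(b) to $g_{r-1}$, we obtain

$$\begin{aligned}s(x+h)^Tv+s^Th&=s^Tv-\langle h,v-x\rangle_x+R_x(h)^Tv\\&\le s^Tv-\alpha\langle d,v-x\rangle_x+5\delta^2+\omega_{r-1}\,s^Tv.\end{aligned}$$

This proves (4.2).

Finally, $\lambda^2+\Gamma\ge\lambda^{1+1/\kappa}\,\Gamma^{1/2-1/(2\kappa)}$, because the right-hand side is a weighted geometric mean of $\lambda^2$ and $\Gamma$. By (5.1), each term of the sum in Proposition 4.1 is therefore at least $\frac1{16}\Gamma^{1/2-1/(2\kappa)}$. The bound follows. □

For $q=2\nu$, and in the projective case, the bound is $O(\nu^{1/2+1/(2\kappa)}\Lambda)$. For hyperbolic barriers, one, two and three projections thus give the exponents $1$, $2/3$ and $4/7$. The bound is $O(\sqrt\nu\,\Lambda)$ once $\kappa\ge\log_2\nu$. This takes $O(\log\nu)$ projections with Step A and $O(\log\log\nu)$ with Step B.

## 6. A lower bound for uncorrected steps

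Let $m\ge150$ be an integer. The variables are $x=(t,\xi,y,\xi_1,\dots,\xi_m)$. The cone $K$ and its barrier are

$$\begin{pmatrix}t&\xi\\\xi&y\end{pmatrix}\succeq0,\quad\xi_1,\dots,\xi_m\ge0,\qquad F(x)=-\ln(ty-\xi^2)-\sum_{j=1}^m\ln\xi_j.$$

Thus $K$ is the product of a three-dimensional second-order cone and an orthant, and $F$ is hyperbolic with $\nu=m+2$. The objective is $c^Tx=y$.

The *projective form* of the example has the equations $\xi_j=\xi$ for all $j$. The *affine form* also has $t=1$. It minimizes $y$ subject to $y\ge\xi^2$ and $m$ copies of $\xi\ge0$.

Let $x^0$ have $t=\xi=1$ and $y=y^0\equiv1+2/m$. Let $x^*$ have $t=1$ and all other coordinates zero. Formula (6.1) below shows that $x^0$ is central in the affine form, so $\chi=1$ there. The results of §§3–5 therefore apply to both forms.

**THEOREM 6.1.** *Let $\epsilon\le1/100$. Consider any sequence in $S_I$ that starts at $x^0$ and satisfies*

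$$x^{k+1}=x^k+\alpha_k\,d(x^k),\qquad\alpha_k\ge0,$$

*either in the projective form, or in the affine form with arbitrary parameters $q=q_k\ge\nu$. If $\operatorname{gap}(x^\tau)\le\epsilon$, then*

$$\tau\ge\frac{\nu}{60}\ln\frac1\epsilon.$$

The proof follows the relative distance from the parabola,

$$z=(y-\xi^2)/\xi^2,$$

in the affine form. We describe a direction $\Delta=(\Delta\xi,\Delta y)$ by the coordinates

$$a=\frac{\Delta y-2\xi\Delta\xi}{y-\xi^2},\qquad\beta=-\frac{\Delta\xi}{\xi}.$$

Direct differentiation gives

$$\|\Delta\|_x^2=a^2+\Big(m+\frac2z\Big)\beta^2,\qquad s^T\Delta=a-m\beta,\qquad\frac{c^T\Delta}{c^Tx}=\frac{za-2\beta}{1+z}.\tag{6.1}$$

The last two forms are proportional exactly when $z=2/m$, so this equation describes the central path. By (6.1), the direction $\Delta_\sigma=P_x[\sigma s-\nu c/c^Tx]$ has coordinates

$$a_\sigma=\sigma-\frac{\nu z}{1+z},\qquad\beta_\sigma=\frac{z\,[2\nu-\sigma m(1+z)]}{(1+z)(2+mz)}.\tag{6.2}$$

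**LEMMA 6.1.** *In the affine form, let $x\in S_I$ have $z\le3/m$. Let $-1\le\sigma\le3/2$ and $\alpha\ge0$, and suppose that $x^+=x+\alpha\Delta_\sigma\in S_I$. Put $w=\xi/\xi^+-1$. Then*

$$w\ge0,\qquad z^+\le\frac3m,\qquad z^+\le z+\frac{24}{m}\,w-w^2.$$

**PROOF.** Let $a=\alpha a_\sigma$ and $\beta=\alpha\beta_\sigma$. The bracket in (6.2) is at least $(m-1)/2$, so $\beta\ge0$. Since $\xi^+=(1-\beta)\xi>0$, we have $\beta<1$ and $w=\beta/(1-\beta)\ge0$.

The new relative distance is $z^+=(z(1+a)-\beta^2)/(1-\beta)^2$. Substituting (6.2) gives

$$z^+=z+\frac{G\beta-(1+z)\beta^2}{(1-\beta)^2},\qquad G=(2-mz)\,\frac{\sigma(1+z)+\nu z}{2\nu-\sigma m(1+z)}.\tag{6.3}$$

If $z\ge2/m$, the fraction in $G$ is positive, so $G\le0$. If $z\le2/m$, its numerator is at most $4$ and its denominator is at least $\nu/2$. In both cases $G\le16/m$.

Since $z^+>0$, relation (6.3) gives $\beta^2\le(3+16\beta)/m$, and hence $\beta\le1/3$. The last inequality of the lemma now follows from (6.3). It shows that $z^+\le z+144/m^2\le3/m$ when $z\le2/m$. When $z\ge2/m$, relation (6.3) gives $z^+\le z$. □

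**LEMMA 6.2.** *In the projective form, let $x\in S_I$ have $t=1$ and $z\le3/m$. Suppose that $x+\bar\alpha\,d(x)\in S_I$ with $\bar\alpha\ge0$. Then this point is a positive multiple of $x+\alpha\Delta_\sigma$ for some $\alpha\ge0$ and some $\sigma\in[-1,3/2]$.*

**PROOF.** Let $\theta$ be the $t$-component of $d(x)$, and put $\sigma=1-\theta$. The vector $d(x)-\theta x$ has zero $t$-component. By (2.1) and $H(x)x=s$, it equals $\Delta_\sigma$.

By Lemma 2.1(a), $s^Td(x)=0$. Hence $a_\sigma-m\beta_\sigma=(\sigma-1)\nu$. Solving this equation by means of (6.2) gives

$$\sigma=\frac{\nu\,(2-mz)}{(1+z)(2m+2+mz)}\in[-1,3/2].$$

Finally, $x+\bar\alpha\,d(x)=(1+\bar\alpha\theta)x+\bar\alpha\Delta_\sigma$, and its $t$-component $1+\bar\alpha\theta$ is positive. □

**PROOF OF THEOREM 6.1.** In the affine form, $d(x)$ is a positive multiple of $\Delta_\sigma$ with $\sigma=\nu/q_k\in(0,1]$. In the projective form, we rescale each iterate to $t=1$ and use Lemma 6.2. By induction, Lemma 6.1 applies to every step in either form.

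In the projective form, $e^Tx=\frac m2(y+y^0)$ when $t=1$, so $\operatorname{gap}(x)=2y/(y+y^0)$. In both forms, therefore, $\operatorname{gap}(x^\tau)\le\epsilon$ implies that $\xi^2\le y\le\epsilon y^0\le1.02\,\epsilon$ at the final point.

Let $w_k$ be the value of $w$ at step $k$, and put $B=\sum_{k<\tau}w_k$. The final value of $\xi$ is $\prod_{k<\tau}(1+w_k)^{-1}$, so

$$B\ge\sum_{k<\tau}\ln(1+w_k)\ge\frac12\ln\frac1{1.02\,\epsilon}\ge0.49\ln\frac1\epsilon\ge2.$$

Sum the last inequality of Lemma 6.1. Since $z$ starts at $2/m$ and remains positive,

$$\sum_{k<\tau}w_k^2\le\frac{2+24B}{m}\le\frac{25B}{m}.$$

By the Cauchy–Schwarz inequality,

$$\tau\ge\frac{B^2}{\sum_{k<\tau}w_k^2}\ge\frac{mB}{25}\ge\frac\nu{60}\ln\frac1\epsilon.\qquad\square$$

The example does not depend on $\epsilon$, and the step sizes may be chosen with full knowledge of the problem. In particular, the theorem covers exact line search. For $q=2\nu$ it matches the case $r=1$ of Theorem 5.1 up to a constant. On the same instance, the algorithm of §4 needs at most $192\sqrt\nu\ln(2/\epsilon)/p$ iterations in expectation.

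Theorem 6.1 uses a curved boundary and makes no claim about linear programs. We also leave open whether a fixed number $r\ge2$ of projections can give $O(\sqrt\nu\,\Lambda)$ iterations when steps are computed deterministically from the current point alone, and whether the exponent $3/4$ for $q=\nu+\sqrt\nu$ can be lowered.

## 7. Appendix

**PROOF OF LEMMA 5.1.** Statement (a) holds for every normal barrier. It follows from the self-concordance bound $|\nabla^3F(x)[h,h,u]|\le2\|h\|_x^2\|u\|_x$ and the homogeneity relation $\nabla^3F(x)[x]=-2H(x)$. The upper bound in (b) follows from (a) and Proposition 2.1(b).

For the rest we use the theorem of Helton and Vinnikov, in the form given by Lewis, Parrilo and Ramana [12]. It states that a homogeneous polynomial of degree $\nu$ on $\mathbf R^3$, which is hyperbolic with respect to $(1,0,0)$ and equal to $1$ there, has the form $\det(t_1I+t_2M+t_3V)$ with real symmetric $\nu\times\nu$ matrices $M$ and $V$.

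The polynomial $\pi$ is hyperbolic with respect to every $x\in\operatorname{int}K$; see [9]. Hence there are $M$ and $V$ with

$$\pi(t_1x+t_2h+t_3v)=\pi(x)\det(t_1I+t_2M+t_3V).$$

The eigenvalues of $V$ are the roots of $t\mapsto\pi(tx-v)$. They are nonnegative because $v\in K$. Differentiating the logarithm of the identity gives

$$\|h\|_x^2=\operatorname{tr}M^2,\qquad s(x+th)^Tv=\operatorname{tr}\big[V(I+tM)^{-1}\big].$$

Consequently $Q(h)^Tv=\operatorname{tr}(VM^2)\ge0$, which completes (b). If $\|h\|_x\le1/2$, then $I+M\succeq\frac12I$, and

$$R_x(h)^Tv=\operatorname{tr}\big[VM^2(I+M)^{-1}\big]\le2\operatorname{tr}(VM^2).$$

This is (c). □
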